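# THE PRICE OF AUDITING AN UNKNOWN MEAN-FIELD GAME: BELLMAN CLAIMS, NASH CLAIMS, AND A SQUARING LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Is checking a claimed equilibrium cheaper than learning a best response when the game is unknown? We answer this, up to logarithmic factors, for tabular mean-field games with $S$ states per stage, $A$ actions, a fixed horizon $H\ge2$, and a fixed small response tolerance and margin. The auditor sees only executable trajectories. If it must accept every approximate Nash equilibrium, it needs $\widetilde\Theta(SA)$ episodes at constant risk, as many as learning. Suppose instead that it must accept only flow-consistent candidates that satisfy the Bellman optimality conditions, within tolerance, at every state. It must still reject the same exploitable or flow-inconsistent candidates. The minimax cost at risk $\delta$ is then

$$\widetilde\Theta\Big(S\,A^{1-2^{1-H}}+\min\{SA,A^H\}\log(1/\delta)\Big).$$

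For $S\ge A^H$ and constant risk, this is $S\sqrt A$ with two stages and $SA^{3/4}$ with three. The exponent comes from a squaring law: each hidden decision squares the fraction of actions that the auditor can afford to try. We match this obstruction on every game, without coverage or structural assumptions, by combining optimistic exploration with random constraint sampling. The characteristic time of asymptotic audit theory does not detect the first term.

**Keywords:** mean-field games, equilibrium auditing, minimax sample complexity, exploration, constraint sampling

## 1 INTRODUCTION

A mean-field game (MFG) solver outputs a policy and a population flow. The MF-CAPA framework (1) asks when trajectory experiments support the claim that this pair is an equilibrium. Its motivating observation is that a verdict can need less evidence than the model does. It proves this for finite model classes through a characteristic time, which governs the limit of vanishing risk. It lists unknown dynamics among the cases it does not cover.

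With unknown dynamics there is an obvious audit: learn a best response to the declared flow and compare returns. This costs about $SA$ episodes. Any substantially cheaper audit leaves most state–action pairs untried. It must nevertheless exclude a profitable deviation hidden behind several untried actions, and it cannot return to a state at will.

We determine when such an audit exists and what it costs. The answer depends on the claim. A *Nash claim* says that no deviation gains much from the initial distribution. A *Bellman claim* says that no single action gains much at any state. The second is the optimality condition in the classical backward–forward MFG system (18), and it implies the first. We require both audits to reject the same games, so a certificate means the same thing in both. They differ only in which candidates they must accept.

At constant risk and for $S\ge A^H$, the costs are as follows, up to logarithmic factors.

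| Task | $H=2$ | $H=3$ | $H=4$ |
|---|---|---|---|
| Learn a best response | $SA$ | $SA$ | $SA$ |
| Audit a Nash claim | $SA$ | $SA$ | $SA$ |
| Audit a Bellman claim | $SA^{1/2}$ | $SA^{3/4}$ | $SA^{7/8}$ |

**Contributions.** The horizon and margin are fixed throughout. The lower bounds assume that the response tolerance and margin sum to at most $1/16$.

1. We determine the minimax cost of a Bellman audit jointly in $S$, $A$ and $\delta$, up to logarithmic factors (Theorem 4.1). Nash audits admit at most a polylogarithmic saving over learning, even at zero tolerance (Theorem 4.2).
2. We give a reward-free exploration procedure that obtains repeated visits inside an unknown reachable set, in general without trying most state–action pairs (Theorem 4.4).
3. We show that the characteristic time is bounded independently of $S$, and that state resets remove the dependence on $S$ from the Bellman response test (Proposition 4.5).

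## 2 RELATED WORK AND BOUNDARY

**Audits and sequential tests.** We take the two-axis contract, the rejection region, and the two kinds of experiment from (1). Ariu et al. (3) obtain asymptotically optimal tests of a policy's value under a generative model with static sampling. Gauthier et al. (9) monitor strategic deviations, and in stochastic games they test compliance with a target policy. Policy certificates (6) bound suboptimality during learning. Simchowitz et al. (22) showed for bandits that asymptotic complexity can miss the cost at moderate confidence.

**Checking versus learning.** The closest separation is due to Wu and Rus (25). For stopping problems with $m$ summary states and fully observed trajectories, they show that certification costs $\Theta(m/\log m)$ and learning costs $\Theta(m)$. That setting requires no exploration. Larger savings are known with extra structure, such as linear contextual bandits (17) or smooth bandit strategies with an untrusted prover (4). To our knowledge, neither a polynomial saving in unstructured multistage problems nor the exponent $1-2^{1-H}$ was known, even for a single agent.

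**Exploration.** Standard learning and reward-free guarantees use at least order $SA$ episodes (13; 14; 19). Our covering subroutine borrows optimistic block updates from delayed Q-learning (23) and inverse-count bonuses from (19). We bound violated constraints by the sampling argument of Haussler and Welzl (11) and Clarkson (5). De Farias and Van Roy (7) used constraint sampling for Bellman inequalities. State splitting follows the flattening device of Diakonikolas and Kane (8). The new step is a schedule of repeatedly squared sampling rates, analyzed by charging each round to a different decision on a hidden path.

**Lower bounds.** Moment matching is a standard tool for support-size and one-sided distribution problems (2; 21; 24; 26). We use it at the final stage and combine it with a new bound on access to that stage.

## 3 THE UNKNOWN-GAME AUDIT CONTRACT

A model $M$ has disjoint stage sets $\mathcal X_1,\dots,\mathcal X_H$, each with $S\ge2$ states, and $A\ge2$ actions. Rewards are random and lie in $[0,1]$. The initial law is unknown. So is the joint law of reward and next state, which may depend arbitrarily on the state, action and current population distribution.

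A candidate $c=(\pi,L)$ consists of a Markov policy and a declared state flow. Holding the population at $L$ gives a Markov decision process (MDP). In this MDP:

- $J_M(\beta)$ is the expected return of a policy $\beta$;
- $p^\beta(s)$ is the probability that $\beta$ visits $s$;
- $P_{s,a}f$ is the mean of $f$ at the successor of $(s,a)$;
- $\mathrm{Adv}(s,a)=Q^\pi(s,a)-V^\pi(s)$ is the gain from playing $a$ at $s$ and then resuming $\pi$.

Let $\Gamma_M(\pi)$ be the flow that results when the whole population plays $\pi$. Let $d$ be any metric on flows bounded by the largest stagewise total variation distance. This includes the maximum-coordinate metric. Define

$$G_M=\sup_\beta J_M(\beta)-J_M(\pi),\qquad B_M=\sum_{h=1}^H\max_{s\in\mathcal X_h,\,a}\mathrm{Adv}(s,a),\qquad C_M=d(L,\Gamma_M(\pi)).$$

The performance-difference identity (15),

$$J_M(\beta)-J_M(\pi)=\sum_h\mathbb E^\beta\,\mathrm{Adv}(s_h,a_h),\tag{1}$$

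gives $G_M\le B_M$. If $\pi$ visits every state with positive probability, then $G_M=0$ and $B_M=0$ are equivalent.

For tolerances $\epsilon_1,\epsilon_2\ge0$ and a margin $\gamma\in(0,1]$, put

$$\begin{aligned}
\mathcal M_0^{\rm N}&=\{M:G_M\le\epsilon_1,\ C_M\le\epsilon_2\},\\
\mathcal M_0^{\rm B}&=\{M:B_M\le\epsilon_1,\ C_M\le\epsilon_2\},\\
\mathcal M_1&=\{M:G_M\ge\epsilon_1+\gamma\ \text{ or }\ C_M\ge\epsilon_2+\gamma\}.
\end{aligned}$$

The regions $\mathcal M_0^{\rm N}$ and $\mathcal M_1$ are those of (1).

**Observation interface.** In each episode the auditor either runs a policy of its choice against $L$ or observes one agent in a population playing $\pi$. It sees states, actions and rewards. Policies may be randomized and history dependent, and episodes may be chosen adaptively. Every episode starts from the initial law.

**Definition 3.1 (Audit cost).** The Bellman cost $n_{\rm B}$ is the least $n$ such that every candidate has an $n$-episode auditor with two guarantees. It returns CERTIFY with probability at least $1-\delta$ on $\mathcal M_0^{\rm B}$, and REFUTE with probability at least $1-\delta$ on $\mathcal M_1$. The Nash cost $n_{\rm N}$ uses $\mathcal M_0^{\rm N}$ in place of $\mathcal M_0^{\rm B}$.

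Thus $n_{\rm B}\le n_{\rm N}$. A Bellman auditor may refute an approximate Nash equilibrium that has a large local error. Its protection against false certification is unchanged.

## 4 MINIMAX AUDITABILITY

Write

$$\Psi=S\,A^{1-2^{1-H}}+\min\{SA,A^H\}\log(1/\delta).$$

Subscripts on $O$ and $\Omega$ list the parameters on which the constants depend.

**Theorem 4.1 (Bellman claims).** *For $H,S,A\ge2$ and $0<\delta\le1/4$,*

$$n_{\rm B}=O_{H,\gamma}\big(\Psi\log^6(SA\log(1/\delta))\big).$$

*If $\epsilon_1+\gamma\le1/16$, then $n_{\rm B}=\Omega_H(\Psi/\log^4S)$, even for population-independent games.*

The lower bound is proved in Appendix A.3 and the upper bound in Appendix A.7.

**Theorem 4.2 (Nash claims).** *For $H,S,A\ge2$ and $0<\delta\le1/4$,*

$$n_{\rm N}=O_{H,\gamma}\big(SA\log(SA)\log(1/\delta)\big).$$

*If $\epsilon_1+\gamma\le1/16$, then $n_{\rm N}=\Omega_H(SA/\log^9S)$.*

The proof is in Appendix A.4. For comparison, learning a $1/8$-optimal response with probability $3/4$ takes $\Omega(SA)$ episodes. To see this, give each of $S$ equally likely initial states one random action that pays 1. A policy chosen after $n$ episodes has expected return at most $n/(SA)+1/A$.

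### 4.1 An obstruction and a lower bound

A *key game* has $S-1$ live states and one sink per stage. Episodes begin at a uniformly random live state. Each live state before stage $H$ has a hidden key, drawn independently and uniformly from the actions $2,\dots,A$. The key leads to a random live state of the next stage, uniformly distributed unless that stage is $H$. All other moves lead to the sink. Rewards do not depend on the keys.

**Proposition 4.3 (Squaring obstruction).** *Fix any auditor, a stage $h<H$, and $x>0$. Consider the first $\lfloor x\rfloor$ episodes that arrive at a live state of stage $h$. The expected number of them that remain live at stage $h+1$ is at most*

$$\frac{x+x^2/(S-1)}{A-1}.$$

The proof is in Appendix A.3. Roughly, $qSA$ arrivals reveal a fraction $q$ of the keys, so $q^2SA$ arrivals continue. Starting from $rSA$ episodes, about $r^{2^{H-1}}SA$ reach the last stage. Testing that stage requires nearly $S$ arrivals. This forces $r\gtrsim A^{-2^{1-H}}$, up to logarithmic factors.

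### 4.2 Exploration at the squaring rate

In a key game, a useful action is recognizable because it avoids the sink. In a general game, every action may lead to new states, and an action's usefulness may appear only several stages later. The next theorem shows that this does not worsen the exponent.

**Theorem 4.4 (Repeated visits to an unknown set).** *Fix $H\ge2$ and $\varepsilon\in(0,1)$. For every integer $\ell\ge1$ there is an integer*

$$N_*=O_{H,\varepsilon}\Big(\big(SA^{1-2^{1-H}}+\ell A^H\big)\log^5(SA\ell)\Big)$$

*such that Algorithm 1 uses at most $N_*$ episodes and returns a policy $\mu$ with the following property. Let $T\subseteq\mathcal X_h$ be any fixed set that some policy reaches with probability at least $\varepsilon$. Then, with probability at least $1-8H^2e^{-\ell}$,*

$$N_*\,p^\mu(T')\ge\ell A,\qquad\text{where }T'=\{s\in T:N_*\,p^\mu(s)\ge1\}.\tag{2}$$

The proof is in Appendices A.5 and A.6. The algorithm knows neither $T$ nor the rewards. The auditor needs both parts of Equation (2): repeated visits let it estimate an advantage, and $\ell A$ trials let it find a profitable action by guessing.

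For a sufficiently large constant $K=K(H,\varepsilon)$, the parameters are

$$r=A^{-2^{1-H}},\qquad q_t=r^{2^{t-1}},\qquad b_t=\lceil Aq_t\rceil,$$

$$k=\lceil K\log(SA\ell)\rceil,\qquad m=S+k^2\ell A^{H-1},\qquad N=\lceil k^3mAr\rceil.$$

The subroutine COVER$(\mathcal F,b)$, specified in Appendix A.5, explores a set $\mathcal F$ of state–action pairs for $N$ episodes. It returns a policy and a potential $v$ with values in $(0,1]$. Apart from a few exceptions, $P_{s,a}v\le v(s)$ on $\mathcal F$, and the policy supplies order $bk/v(s)$ visits to each state with $v(s)<1$.

**Algorithm 1: Exploration by repeated squaring**

1. Run the uniform policy for $m$ episodes. Split a state seen $Z_s$ times into $Z_s+1$ copies. From now on, assign a uniformly random copy at each arrival and treat the copies as states.
2. Start with an empty list $\mathcal E$ of pairs. For $t=1,\dots,H$:
   - **Sample.** Independently at each state before stage $H$, draw a uniform set $R_t(s)$ of $b_t$ actions. Let $R_t$ denote the resulting set of pairs.
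   - **Cover.** Compute $(v_t,\mu_t)=\mathrm{COVER}(\mathcal E\cup R_t,b_t)$.
   - **Screen** (if $t<H$). Draw fresh sets $R'_t(s)$ of size $b_t$. For each $j<H$, run $\mu_t$ up to stage $j$ in $16N$ episodes. At each $s\in\mathcal X_j$ with $v_t(s)<1$, use the arrivals to play each $a\in R'_t(s)$ exactly $k/v_t(s)$ times. Add $(s,a)$ to $\mathcal E$ if these plays are completed and their successors' potentials sum to at least $2k$.
3. Let $R'_0(s)$ contain all actions. Define $\mu_0$ to draw, at each state $s$, a uniform $i\in\{0,\dots,H-1\}$ and then a uniform action from $R'_i(s)$.
4. Return the uniform mixture $\mu$ of $\mu_0,\dots,\mu_H$.

Two facts drive the analysis. First, a potential has a description of length $\widetilde O(m)$. If it satisfies one random sample of constraints, it violates only $\widetilde O(m)$ constraints in a fresh sample. The list $\mathcal E$ therefore stays small, and the much larger sets $R_t$ can be dropped.

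Second, consider the paths of a policy that reaches $T$. Paths with no badly violated constraint mostly end at well-visited states. Any other path has probability about $q_t$ of gaining a new pair in $\mathcal E$. A path has at most $H-1$ decisions, so it pays this price at most $H-1$ times.

### 4.3 What the characteristic time omits

Let $T_c^*(M)$ be the characteristic time of (1) for the regions $\mathcal M_0^{\rm B}$ and $\mathcal M_1$. Its reciprocal is the supremum, over mixtures of experiments, of the infimum of the average KL divergence from $M$ to a model of the opposite region.

**Proposition 4.5 (Source of the first term).**

*(a) Every $M\in\mathcal M_0^{\rm B}\cup\mathcal M_1$ has $T_c^*(M)\le4H^2A^H/\gamma^2$.*

*(b) Suppose that episodes against $L$ may also start at any chosen state. Then $B_M\le\epsilon_1$ can be distinguished from $G_M\ge\epsilon_1+\gamma$, at risk $\delta\le1/4$, with $O_{H,\gamma}\big(A^H\log(1/\delta)\log(A\log(1/\delta))\big)$ episodes.*

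The proof is in Appendix A.8. Neither bound involves $S$. The term $SA^{1-2^{1-H}}$ is therefore a finite-confidence cost of having to reach states by executable trajectories.

**Limitations and conclusion.** We have not optimized the logarithms or the dependence on $H$ and $\gamma$. The saving factor $A^{2^{1-H}}$ shrinks quickly with the horizon, and the lower bound shows that this is unavoidable. As in (1), the interface lets a deviation face the declared flow, and we make no finite-population statement. Within this scope, the form of the claim decides whether auditing can be polynomially cheaper than learning: it can for Bellman claims and cannot for Nash claims.

## REFERENCES

[1] Anonymous. Auditing learned mean-field equilibrium claims: Claim-conditioned response and flow evidence. Submission to ICLR 2027.

[2] M. Aliakbarpour, T. Gouleakis, J. Peebles, R. Rubinfeld, and A. Yodpinyanee. Towards testing monotonicity of distributions over general posets. *COLT*, 2019.

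[3] K. Ariu, P.-A. Wang, A. Proutiere, and K. Abe. Policy testing in Markov decision processes. *AISTATS*, 2026. arXiv:2505.15342.

[4] M. Christ, D. Reichman, and J. Shafer. Protocols for verifying smooth strategies in bandits and games. Preprint, 2025.

[5] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 1995.

[6] C. Dann, L. Li, W. Wei, and E. Brunskill. Policy certificates: Towards accountable reinforcement learning. *ICML*, 2019.

[7] D. P. de Farias and B. Van Roy. On constraint sampling in the linear programming approach to approximate dynamic programming. *Mathematics of Operations Research*, 29(3), 2004.

[8] I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.

[9] E. Gauthier, F. Bach, and M. I. Jordan. Anytime detection of strategic deviations in multi-agent systems. arXiv:2601.05427, 2026.

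[10] A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

[11] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

[13] C. Jin, Z. Allen-Zhu, S. Bubeck, and M. I. Jordan. Is Q-learning provably efficient? *NeurIPS*, 2018.

[14] C. Jin, A. Krishnamurthy, M. Simchowitz, and T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020.

[15] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[16] E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

[17] W. Kong, G. Valiant, and E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. *AISTATS*, 2020.

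[18] J.-M. Lasry and P.-L. Lions. Mean field games. *Japanese Journal of Mathematics*, 2(1), 2007.

[19] P. Ménard, O. D. Domingues, A. Jonsson, E. Kaufmann, E. Leurent, and M. Valko. Fast active learning for pure exploration in reinforcement learning. *ICML*, 2021.

[20] M. Mitzenmacher and E. Upfal. *Probability and Computing*. Cambridge University Press, 2005.

[21] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 39(3), 2009.

[22] M. Simchowitz, K. Jamieson, and B. Recht. The simulator: Understanding adaptive sampling in the moderate-confidence regime. *COLT*, 2017.

[23] A. L. Strehl, L. Li, E. Wiewiora, J. Langford, and M. L. Littman. PAC model-free reinforcement learning. *ICML*, 2006.

[24] G. Valiant and P. Valiant. Estimating the unseen: An n/log(n)-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.

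[25] Yuexin Wu and V. Rus. Certifying the optimality of a stopping policy. arXiv:2612.47818.

[26] Yihong Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47(2), 2019.

## A PROOFS

### A.1 Concentration and the flow axis

**Lemma A.1.** *Let $X$ be a finite sum of adapted $[0,1]$-valued variables, and let $Y$ be the sum of their conditional means. For $x\ge0$,*

$$\mathbb P(X\le0.63Y-x)\le e^{-x},\qquad\mathbb P(X\ge1.72Y+x)\le e^{-x}.$$

*The same bounds hold, with $Y=\mathbb EX$, when $X$ counts marked items in independent samples drawn without replacement.*

*Proof.* On $[0,1]$ we have $e^{-z}\le1-0.63z$ and $e^z\le1+1.72z$. The partial-sum versions of $e^{0.63Y-X}$ and $e^{X-1.72Y}$ are therefore supermartingales. Apply Markov's inequality. For the last statement, the expectation of a convex function of a sample sum is no larger without replacement than with it (12, Theorem 4). □

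We repeatedly use the following union bound over sets of $\ell$ events.

**Lemma A.2 (Few failures).** *Suppose there are at most $e^{k/16-1}$ events, and any $\ell$ of them occur together with probability at most $e^{-k\ell/16}$. Then fewer than $\ell$ occur, except with probability $e^{-\ell}$.*

The flow axis is inexpensive. The empirical law of $n$ samples on $S$ points has expected total variation error at most $\frac12\sqrt{S/n}$. By bounded differences, $O((S+\log(H/\delta))/\gamma^2)$ population rollouts estimate every stage of $\Gamma_M(\pi)$ within $\gamma/3$, with probability at least $1-\delta/2$. They therefore estimate $C_M$ within $\gamma/3$.

Both of our auditors refute if this estimate exceeds $\epsilon_2+\gamma/2$. They certify if neither this test nor the response test refutes. It remains to construct response tests with risk $\delta/2$.

### A.2 Two priors with matching moments

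**Lemma A.3.** *For each integer $D\ge1$ there are laws $\mathsf P_+$ and $\mathsf P_-$ for a variable $w\in\{0,1,\dots,D^4\}$ with the following properties.*

*(a) $\mathsf P_+(w=0)=0$ and $\mathsf P_-(w=0)\ge5/6$. Both laws have mean at most 4 and variance bounded by an absolute constant.*

*(b) Let $U$ be a nonnegative integer variable drawn given $w$. Suppose that, for every $l$, $\mathbb E[\binom Ul\mid w]$ is a polynomial in $w$ of degree at most $l$, bounded by $4^{-l}$ on $\{0,\dots,D^4\}$. Then the two marginal laws of $U$ are within $2^{-D}$ in total variation.*

*Proof.* Lagrange interpolation gives $f(0)=\sum_{i=1}^D\alpha_if(i^4)$ for all polynomials of degree below $D$, where

$$\alpha_i=\prod_{j\le D,\ j\ne i}(1-i^4/j^4)^{-1}.$$

Euler's products for $\sin$ and $\sinh$ give

$$\prod_{j\ge1,\,j\ne i}|1-i^2/j^2|=\frac12,\qquad\prod_{j\ge1,\,j\ne i}(1+i^2/j^2)=\frac{\sinh(\pi i)}{2\pi i}.$$

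Including the factors with $j>D$ only increases $|\alpha_i|$. Hence $|\alpha_i|\le4\pi i/\sinh(\pi i)$. Summing gives $\sum|\alpha_i|<6/5$, $\sum i^4|\alpha_i|<4$, and $\sum i^8|\alpha_i|=O(1)$.

Since $\sum\alpha_i=1$, the number $z=\sum\alpha_i^+=1+\sum\alpha_i^-$ lies in $[1,6/5]$. Let $\mathsf P_+$ put mass $\alpha_i^+/z$ at $i^4$. Let $\mathsf P_-$ put mass $\alpha_i^-/z$ at $i^4$ and mass $1/z$ at 0. These laws satisfy (a), and their moments agree below degree $D$.

For (b), use the absolutely convergent inversion formula

$$\mathbb P(U=j)=\sum_{l\ge j}(-1)^{l-j}\binom lj\,\mathbb E\binom Ul.$$

Terms with $l<D$ agree under the two priors. The distance is thus at most $\frac12\sum_{l\ge D}2^l4^{-l}=2^{-D}$. □

In the next two subsections, $S'=S-1$, $A'=A-1$ and $D=\lceil\log_2(100S)\rceil$. The variables $w_1,\dots,w_{S'}$ are independent draws from one of the priors. By Chebyshev's inequality, there is an absolute $S_0$ such that, for $S\ge S_0$, the event

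$$\#\{i:w_i=0\}\ge\tfrac34S',\qquad Z:=\sum_i(1+w_i)\le6S'\tag{3}$$

has probability at least $0.95$ under $\mathsf P_-$.

### A.3 The squaring obstruction and the Bellman lower bound

*Proof of Proposition 4.3.* For each stage, draw in advance the sequence of live states at which successive arrivals will land. Let $n_s$ count the occurrences of $s$ among the first $\lfloor x\rfloor$ entries for stage $h$.

Condition on these sequences and on all other randomness except the key of $s$. Until that key is first played, the interaction is the same as if $s$ had no key. The key is therefore played during the first $n_s$ visits with probability at most $n_s/A'$. In that case at most $n_s$ of these visits continue. The expected total is at most $\sum_s\mathbb En_s^2/A'\le(x+x^2/S')/A'$. □

*Proof of the lower bound in Theorem 4.1.* The candidate always plays action 1. At a live state this action pays $1/2$ and leads to the sink. Sinks lead to sinks and pay zero, and all rewards not specified below are zero. The games are population independent. Within each family they have the same flow under $\pi$, which we declare as $L$. Thus $C_M=0$, and a population rollout is a special case of a deviation episode.

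*The confidence term.* Use actions $2,\dots,A$ to form a deterministic tree with $\min\{S',(A')^{h-1}\}$ live states at stage $h$. Unused moves lead to the sink. At the last stage, each action $a\ge2$ at a live state pays Bernoulli$(1/2)$. This game has $B_M=0$.

Raising the mean of any one such pair $e$ to $3/4$ gives $G_M=1/4$. Let $N_e$ count the plays of $e$. The chain rule and data processing for KL divergence, as in (10; 16), give

$$\mathbb E[N_e]\,\mathrm{kl}(1/2,3/4)\ge\mathrm{kl}(1-\delta,\delta)\ge\tfrac13\log(1/\delta),$$

where the expectation is under the original game. Summing over $e$ yields

$$n_{\rm B}=\Omega_H\big(\min\{SA,A^H\}\log(1/\delta)\big).\tag{4}$$

For $S$ below any absolute constant, this already proves the bound. We may therefore assume that $S$ is large.

*The exploration term.* Take a key game in which the keys at stage $H-1$ lead to live state $i$ with probability $(1+w_i)/Z$. At that state, every action $a\ge2$ pays Bernoulli$(1/(1+w_i))$.

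Under $\mathsf P_+$, all these means are at most $1/2$. Every live state has value $1/2$ under $\pi$, so $B_M=0$. Under $\mathsf P_-$, event (3) implies

$$G_M=\frac{\#\{i:w_i=0\}}{2Z}\ge\frac1{16}.$$

The auditor learns about $w$ only through live arrivals at stage $H$. Reveal the state and its reward coin at each such arrival. Given $w$, these observations are independent, and equal $(i,1)$ with probability $1/Z$ and $(i,0)$ with probability $w_i/Z$.

Put $\tau=1/(4D^4)$. We claim that the laws of the first $\lfloor\tau S'/2\rfloor$ observations under the two priors are within $0.03$ in total variation. Consider independent Poisson counts with mean $\tau$ for $(i,1)$ and mean $\tau w_i$ for $(i,0)$. The latter have binomial moments $(\tau w_i)^l/l!\le4^{-l}$. By Lemma A.3, the two laws of the count vector are within $S'2^{-D}\le0.01$.

Listing the counted items in random order gives independent observations from the required law. For large $S$, there are at least $\tau S'/2$ items with probability $0.99$ under either prior. This proves the claim.

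Now define

$$x_h=\frac{\tau}{2}\,(40H)^{h-H}\,S'\,(A')^{1-2^{h-H}}.$$

Then $x_H=\tau S'/2$. For $h<H$, both $x_h/A'$ and $x_h^2/(S'A')$ are at most $x_{h+1}/(40H)$. By Proposition 4.3 and Markov's inequality, the probability that stage $h$ has at most $x_h$ live arrivals while stage $h+1$ has more than $x_{h+1}$ is at most $1/(20H)$.

An auditor with at most $x_1$ episodes thus has at most $x_H$ final live arrivals, except with probability $0.05$. Couple the first $\lfloor x_H\rfloor$ final observations optimally, and use the same keys and other randomness under both priors. The transcripts then differ with probability at most $0.08$.

Correctness requires certification with probability at least $0.75$ under $\mathsf P_+$ and at most $0.30$ under $\mathsf P_-$. This is a contradiction. Hence $n_{\rm B}>x_1=\Omega_H(SA^{1-2^{1-H}}/\log^4S)$. Combine this with Equation (4). □

### A.4 Nash claims

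*Proof of Theorem 4.2. Upper bound.* We use Theorem 1 of (13). In an $H$-stage tabular MDP with deterministic rewards in $[0,1]$, optimistic Q-learning has regret $O(\sqrt{H^5SAn\log(SAHn/\eta)})$ over $n$ episodes, with probability $1-\eta$.

To apply it, round each reward randomly to a bit with the same mean, record the bit in the next state, and pay it there. Also prepend a fixed initial state. This doubles the state count, adds two stages, and preserves the optimal value.

After $O_{H,\gamma}(SA\log(SA))$ episodes, the uniform mixture of the policies played is $\gamma/6$-optimal with probability $0.9$. A further $O_{H,\gamma}(1)$ episodes of this mixture and of $\pi$ give an estimate of $G_M$ within $\gamma/3$, with overall probability $0.8$. Take the median of $O(\log(1/\delta))$ repetitions and refute if it exceeds $\epsilon_1+\gamma/2$.

*Lower bound.* If $S<S_0$ or $A<4D^5$, the claim follows from $n_{\rm N}\ge n_{\rm B}$ and Appendix A.3. Assume otherwise.

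Use one initial state. The candidate's action there pays $1/2$ and leads to the sink. Every other action pays zero and leads to a uniform live state of stage 2. At live state $i$, a uniformly random set of $w_i$ actions pays 1 and the rest pay 0. There are no later rewards, and $L$ is the true flow. Under $\mathsf P_+$ we have $G_M=1/2$. Under $\mathsf P_-$, event (3) gives $G_M=0$.

Let $j=\lfloor A/(4D^4)\rfloor\ge D$, and suppose the auditor uses at most $jS'/6$ episodes. A binomial variable with mean at most $j/6$ reaches $j$ with probability at most $2^{-j}$ (20, Theorem 4.4). So no live state of stage 2 is visited more than $j$ times, except with probability $0.01$.

By exchangeability, the rewards of the first $j$ distinct actions tried at state $i$ can be drawn in advance, without replacement, however the actions are chosen. Their sum $U_i$ is sufficient for $w_i$. For $l\le j$,

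$$\mathbb E\Big[\binom{U_i}{l}\,\Big|\,w_i\Big]=\binom jl\frac{w_i(w_i-1)\cdots(w_i-l+1)}{A(A-1)\cdots(A-l+1)}\le4^{-l},$$

and higher binomial moments vanish. By Lemma A.3, the two transcript laws are within $0.02$. Correctness requires distance at least $0.45$. Hence $n_{\rm N}>jS'/6=\Omega(SA/\log^4S)$. □

### A.5 The covering subroutine

After step 1 of Algorithm 1, each stage has at most $S+m\le2m$ states. The split process is again an MDP, and its policies are executable in the original one. We choose $K$ large enough that

$$2mAN\le e^{k/16-1}.\tag{5}$$

This is possible because $2mAN\le16k^7(SA\ell)^{2H+2}$. Equation (5) also gives $1+\log_2N\le k$. It permits every use of Lemma A.2 below, which we apply to one stage at a time.

**The procedure COVER$(\mathcal F,b)$.** Here $\mathcal F$ is a set of pairs before stage $H$. The *options* at a state $s$ are the actions $a$ with $(s,a)\in\mathcal F$ and an extra option STOP. Each option has a label, initially 1. The potential $v(s)$ is the largest label at $s$.

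Run $N$ episodes, always choosing an option with the largest label. After STOP, finish the episode with action 1 and ignore the remaining data. Update labels between episodes as follows.

- For an action with label $\lambda$, group its plays into blocks of $k/\lambda$. Record the current potential of the successor at each play. Halve the label if a completed block has sum below $k/4$.
- For STOP with label $\lambda$, halve the label after a block of $bk/\lambda$ plays.

Return the final potential $v$ and the uniform mixture $\mu$ of the $N$ policies played.

Potentials only decrease. A completed block has at most $N$ plays, so all labels are powers of two in $[1/N,1]$. There are at most $k$ such values.

**Lemma A.4.** *With probability at least $1-(2H+1)e^{-\ell}$:*

*(a) $\mathbb E\,v(s_1)\le4^{H+1}k^2(|\mathcal F|+mb)/N$, where $s_1$ has the initial law;*

*(b) $P_{s,a}v\le v(s)$ for all but at most $H\ell$ pairs in $\mathcal F$;*

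*(c) $Np^\mu(s)\ge bk/(4v(s))$ for all but at most $H\ell$ of the states with $v(s)<1$.*

*Proof.* (a) Let $W_j$ be the sum of the current potentials of the stage-$j$ states, over episodes not stopped earlier. Set $W_{H+1}=0$. Each play contributes its option's label to $W_j$.

A completed action block that causes no halving contributes $k$ to $W_j$ and at least $k/4$ to $W_{j+1}$. Each option has at most $k$ other blocks, one per label value. Each of these contributes at most $k$ for an action and $bk$ for STOP. Therefore

$$W_j\le4W_{j+1}+k^2(|\mathcal F|+2mb),$$

and $W_1\le4^Hk^2(|\mathcal F|+mb)$. By monotonicity and Lemma A.1, $0.63N\,\mathbb Ev(s_1)\le W_1+\ell$, except with probability $e^{-\ell}$. Since $\ell\le m$, (a) follows.

(b) Call a completed action block *misleading* if its recorded sum is below $k/4$ while the sum of its conditional means is at least $k/2$. Index blocks by their pair and serial number, so that there are at most $2mAN$ indices per stage.

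Fix $\ell$ indices at one stage and apply Lemma A.1 to the plays in those blocks. If all are misleading, then $0.63Y-X\ge0.065k\ell\ge k\ell/16$. By Lemma A.2, fewer than $\ell$ blocks at that stage are misleading, except with probability $e^{-\ell}$.

Consider a pair with no misleading block and final label $\lambda<1$. Its last halving followed $k/(2\lambda)$ plays, each with conditional mean at least $P_{s,a}v$. These means sum to less than $k/2$. Hence $P_{s,a}v<\lambda\le v(s)$. For $\lambda=1$ the inequality in (b) is immediate.

(c) Let $X_s$ count the visits to $s$. The corresponding sum of conditional probabilities is $Y_s=Np^\mu(s)$. An episode visits only one state per stage, so Lemma A.1 applies to the combined count of any $\ell$ states of a stage. By Lemma A.2, fewer than $\ell$ states of that stage have $X_s\ge1.72Y_s+k/16$, except with probability $e^{-\ell}$.

If $v(s)<1$, then STOP completed a block at label $2v(s)$. Thus $X_s\ge bk/(2v(s))\ge k$. Outside the exceptional states,

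$$Y_s\ge\frac{15X_s}{16\cdot1.72}\ge\frac{bk}{4v(s)}.\qquad\square$$

### A.6 Exploration

*Proof of Theorem 4.4.* Put

$$\theta_t=q_1\cdots q_{t-1}=q_t/r.$$

Since $q_H=1/A$, we have $\theta_t\ge1/A$ and $b_t\le2Ar\theta_t$ for $t\le H$.

Fix $T\subseteq\mathcal X_h$ and a deterministic Markov policy $\beta$ that reaches it with probability at least $\varepsilon$. Lift both to the split MDP. Each probability bound below is conditional on the history before the relevant step, and we add the failure probabilities at the end. Quantities of size $O_H(\log k/k)$ can be made smaller than any constant by increasing $K$.

**Step 1: splitting removes heavy states.** Let $u$ be the occupancy of the uniform policy before splitting. Call $s$ *undercounted* if $mu(s)\ge k$ and $Z_s<mu(s)/4$.

Suppose the undercounted states of some stage have total $u$-mass at least $k\ell/m$. Then some set $F$ of at most $\ell$ of them has $mu(F)\ge k\ell$. For a fixed $F$ with this mass, Lemma A.1 bounds the probability that all its states are undercounted by $e^{-k\ell/16}$. There are at most $S^\ell$ choices of $F$. So, except with probability $He^{-\ell}$, the undercounted mass is below $k\ell/m$ at every stage.

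At stage $j$ we have $p^\beta\le A^{j-1}u$. The policy $\beta$ therefore meets an undercounted state with probability at most $H/k$. Each copy of any other state has uniform-policy occupancy at most $k/m$. For such a copy before stage $H$,

$$p^\beta(s)\le\frac{A^{H-2}k}{m}\le\frac1{Ak\ell}.\tag{6}$$

**Step 2: screening is reliable.** Fix a round $t<H$ and assume the conclusions of Lemma A.4. A state covered by part (c) has expected screening count at least $4b_tk/v_t(s)$. This is four times the count it needs and is at least $4k$. By Lemmas A.1 and A.2, fewer than $\ell$ such states per stage receive too few visits.

Imagine that the $k/v_t(s)$ successors of each screened pair are drawn in advance. There are two kinds of error:

- $P_{s,a}v_t\le v_t(s)$, but the sum is at least $2k$;
- $P_{s,a}v_t>4v_t(s)$, but the sum is below $2k$.

For $\ell$ fixed pairs, errors of the first kind force $X-1.72Y\ge0.28k\ell$. Errors of the second kind force $0.63Y-X\ge0.52k\ell$. Each kind therefore occurs fewer than $\ell$ times per stage. Except with probability $3He^{-\ell}$, we obtain:

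- **(S1)** Outside a set of at most $3H\ell$ states, every pair in $R'_t$ with $P_{s,a}v_t>4v_t(s)$ is added to $\mathcal E$.
- **(S2)** At most $H\ell$ added pairs satisfy $P_{s,a}v_t\le v_t(s)$.

**Step 3: the list stays small.** For a possible potential $f$, let

$$\mathcal V(f)=\{(s,a):P_{s,a}f>f(s)\},\qquad Y(f)=|\mathcal V(f)|\,b_t/A.$$

There are at most $k^{2Hm}$ possible potentials. By Lemma A.1 and a union bound, except with probability $e^{-\ell}$, all of them satisfy

$$0.63\,Y(f)\le|R_t\cap\mathcal V(f)|+2Hm\log k+\ell.$$

This applies to $v_t$, although $v_t$ depends on $R_t$. Lemma A.4(b) gives $|R_t\cap\mathcal V(v_t)|\le H\ell$, so $Y(v_t)=O_H(m\log k)$.

The sample $R'_t$ is independent of $v_t$. Except with probability $e^{-\ell}$, it contains at most $1.72Y(v_t)+\ell$ pairs of $\mathcal V(v_t)$. With (S2), this gives $|\mathcal E|=O_H(m\log k)$ in every round. Since $|R_t|\le2Hmb_t$, Lemma A.4(a) yields

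$$\mathbb E\,v_t(s_1)=O_H\!\left(\frac{k^2mb_t\log k}{N}\right)=O_H\!\left(\theta_t\,\frac{\log k}{k}\right).\tag{7}$$

**Step 4: follow the paths of $\beta$.** We construct measures $\nu_t$ on paths $\omega=(s_1,\dots,s_h)$ that end in $T$ and avoid all copies of undercounted states. They are used only in the analysis. At the start of round $t$, the measure $\nu_t$ is determined by the history and has total mass at least $\sigma_t=\varepsilon4^{-t}$. It also has the following property.

> **(I)** Each path in the support has distinct states $y_1,\dots,y_{t-1}$ among $s_1,\dots,s_{h-1}$ such that $\beta(y_i)\in R'_i(y_i)$ and $(y_i,\beta(y_i))\in\mathcal E$. Its weight is $\nu_t(\omega)=\mathbb P^\beta(\omega)\prod_{i<t}(A/b_i)$.

In particular, $\nu_t\le\mathbb P^\beta/\theta_t$. Let $\nu_1$ be the restriction of $\mathbb P^\beta$ to the allowed paths. By Step 1, its mass is at least $\varepsilon-H/k\ge\sigma_1$.

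After COVER in round $t$, call a state $s$ before stage $h$ *open* if

$$(s,\beta(s))\notin\mathcal E\qquad\text{and}\qquad P_{s,\beta(s)}v_t>4v_t(s).$$

If the paths containing an open state have mass below $\sigma_t/2$, end the construction.

Otherwise, some path has an open state in addition to the $t-1$ listed states in (I). Hence $t\le h-1$, and round $t$ includes screening. Assign each such path to its first open state, and let $x_s$ be the mass assigned to $s$. The variables

$$\xi_s=x_s\,\frac A{b_t}\,\mathbf 1\{\beta(s)\in R'_t(s)\}$$

are conditionally independent, with means $x_s$. By Equation (6),

$$0\le\xi_s\le p^\beta(s)/\theta_{t+1}\le1/(k\ell)$$

whenever $x_s>0$. Lemma A.1, applied to $k\ell\,\xi_s$, gives $\sum_s\xi_s\ge0.315\sigma_t-1/k$, except with probability $e^{-\ell}$.

Keep the paths whose assigned state $s$ has $\beta(s)\in R'_t(s)$ and is not an exception in (S1). Multiply their weights by $A/b_t$ to obtain $\nu_{t+1}$. The exceptions remove mass at most $3H/k$, so the remaining mass is at least $\sigma_t/4=\sigma_{t+1}$. The assigned pair was absent from $\mathcal E$ and now belongs to it. Thus (I) holds, with $y_t$ the assigned state.

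The construction can continue only while $t\le h-1$. It therefore ends in some round $t\le h$.

**Step 5: the surviving paths end at well-visited states.** In that round, paths without open states have mass at least $\sigma_t/2$. Delete those that use a pair excepted in Lemma A.4(b). By Equation (6), this removes mass at most $H/k$.

Every remaining path satisfies $P_{s_j,\beta(s_j)}v_t\le4v_t(s_j)$ for all $j<h$. Summing over these paths, one transition at a time from the end, gives

$$\sum_\omega\mathbb P^\beta(\omega)\,v_t(s_h)\le4^{h-1}\,\mathbb E\,v_t(s_1).$$

By Equation (7) and $\nu_t\le\mathbb P^\beta/\theta_t$, those with $v_t(s_h)=1$ have $\nu_t$-mass $O_H(\log k/k)$. Write $\nu_t(s)$ for the mass of all paths ending at $s$. We conclude that

$$\sum_{s\in T:\ v_t(s)<1}\nu_t(s)\ge\sigma_t/4.\tag{8}$$

The policy $\mu_0$ plays $\beta(y_i)$ at $y_i$ with probability at least $1/(Hb_i)$. At every state it agrees with $\beta$ with probability at least $1/(HA)$. Property (I) therefore gives

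$$p^{\mu_0}(s)\ge\nu_t(s)/(HA)^{H-1}\qquad(s\in T).\tag{9}$$

Let $N_*$ be the larger of $(H+1)(N+k\ell A^H)$ and the algorithm's episode count. That count is $O_H(N)$, so $N_*$ has the stated order. Define $T'$ as in Equation (2), for now in the split MDP.

By Lemma A.4(c), all but at most $H\ell$ of the states in Equation (8) belong to $T'$. By Equation (9), any state of $T\setminus T'$ has $\nu_t(s)\le H^{H-1}/(k\ell)$. Hence $\nu_t(T')\ge\sigma_t/4-H^H/k\ge\sigma_t/8$. Using Equation (9) again,

$$N_*\,p^\mu(T')\ge k\ell A^H\,\frac{\sigma_t/8}{(HA)^{H-1}}\ge\ell A$$

for large $K$. Merging copies only increases state occupancies, so Equation (2) also holds in the original MDP.

The total failure probability is at most

$$\big[H+H\big((2H+1)+3H+2+1\big)\big]e^{-\ell}\le8H^2e^{-\ell}.\qquad\square$$

### A.7 From exploration to a verdict

*Proof of the upper bound in Theorem 4.1.* If $A^H>SA$, use the Nash auditor of Theorem 4.2. Otherwise run Algorithm 1 with

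$$\varepsilon=\gamma/(4H^2),\qquad\ell=\lceil\log(20H^3/\delta)\rceil,$$

and put $\kappa=\lceil2H^2\varepsilon^{-2}\log(40eN_*)\rceil$.

For each stage $h$, run $\mu$ up to that stage in $40\kappa N_*$ fresh episodes. Group the arrivals at each state $s$ into consecutive blocks of $2\kappa$. For each block, draw a uniform action $a$. In $\kappa$ of its episodes, play $a$ and then follow $\pi$. In the other $\kappa$, follow $\pi$ at once. The difference between the average returns from stage $h$ estimates $\mathrm{Adv}(s,a)$.

Let $\hat z_h$ be the $\ell$-th largest estimate among completed blocks, or zero if there are fewer than $\ell$. Refute if

$$\sum_h\hat z_h>\epsilon_1+\gamma/2.$$

The total cost is $O_H(\kappa N_*)$, as claimed.

The sequence of arrival states does not depend on the continuations played. Conditional on that sequence, the blocks are independent, and at most $20N_*$ are completed. By Hoeffding's inequality, each estimate errs by more than $\varepsilon$ with probability at most $1/(20eN_*)$. A union bound over sets of $\ell$ blocks shows that fewer than $\ell$ estimates at the stage are inaccurate, except with probability $e^{-\ell}$.

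*Valid claims.* Suppose $B_M\le\epsilon_1$. Let $g(s)=\max_a\mathrm{Adv}(s,a)$, which lies in $[0,H]$. If there are at least $\ell$ estimates, one of the $\ell$ largest is accurate. In either case $\hat z_h\le\max_{s\in\mathcal X_h}g(s)+\varepsilon$. Thus $\sum_h\hat z_h\le\epsilon_1+H\varepsilon$, and the test does not refute.

*Exploitable candidates.* Suppose $G_M\ge\epsilon_1+\gamma$, and let $\beta$ be optimal. Let $z_h$ be the largest number with $\mathbb P^\beta(g(s_h)\ge z_h)\ge\varepsilon$. Then $\mathbb E^\beta g(s_h)\le z_h+H\varepsilon$, and Equation (1) gives

$$\sum_hz_h\ge G_M-H^2\varepsilon\ge\epsilon_1+3\gamma/4.$$

Apply Theorem 4.4 to the fixed set $T_h=\{s\in\mathcal X_h:g(s)\ge z_h\}$. On its success event,

$$W:=N_*\,p^\mu(T'_h)\ge\max\{\ell A,\ |T'_h|\}.$$

The number of arrivals in $T'_h$ has mean $40\kappa W$. By Lemma A.1 it is at least $24\kappa W$, except with probability $e^{-\ell}$. These arrivals complete at least $12W-|T'_h|\ge11\ell A$ blocks.

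Each block draws an action attaining $g(s)$ with probability at least $1/A$. By Lemma A.1, at least $2\ell$ blocks do so, except with probability $e^{-\ell}$. At least $\ell$ of them are accurate, so $\hat z_h\ge z_h-\varepsilon$. Consequently,

$$\sum_h\hat z_h\ge\epsilon_1+3\gamma/4-H\varepsilon>\epsilon_1+\gamma/2.$$

The response test fails with probability at most $H(8H^2+3)e^{-\ell}\le\delta/2$. The flow test of Appendix A.1 completes the audit. □

### A.8 Characteristic time and resets

*Proof of Proposition 4.5.* (a) Give weight $1/2$ to the population rollout and weight $1/2$ to the uniform deviation. For models $M$ and $M'$ in opposite regions, either their flow residuals or their response gaps differ by at least $\gamma$.

In the first case, the rollout laws are at total variation distance at least $\gamma$. Pinsker's inequality gives divergence at least $2\gamma^2$.

In the second case, some deterministic Markov policy $\beta$ has $|J_M(\beta)-J_{M'}(\beta)|\ge\gamma/2$. Here we use that $\pi$ is a mixture of such policies. Returns lie in $[0,H]$, so the trajectory laws of $\beta$ have divergence at least $\gamma^2/(2H^2)$. The uniform policy visits each pair with at least $A^{-H}$ times the probability that $\beta$ does. By the chain rule, its divergence is at least $\gamma^2/(2H^2A^H)$.

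In both cases the weighted divergence is at least $\gamma^2/(4H^2A^H)$.

(b) Use $\varepsilon$ and $\ell$ from Appendix A.7. For each stage $h$, draw $n_0=\lceil5\ell A^H/\varepsilon\rceil$ states by running the uniform policy. At each drawn state, run one block by resets, with $\kappa=\lceil2H^2\varepsilon^{-2}\log(2en_0)\rceil$.

Each block lands in $T_h$ and draws a maximizing action with probability at least $\varepsilon A^{-H}$. By Lemma A.1, at least $2\ell$ blocks do so, except with probability $e^{-\ell}$. As before, fewer than $\ell$ blocks are inaccurate, except with probability $e^{-\ell}$. The decision rule and its analysis in Appendix A.7 now apply. The cost is $O_H(\kappa n_0)$. □
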